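# Fixed-charge transportation on a path: an elementary proof of the convex hull description

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Vyve showed that the path-modular inequalities, together with bounds on the variables, describe the convex hull of the fixed-charge transportation problem on a path. His proof constructs an extended formulation and projects it. We give a short, self-contained proof in the original variables. Given a point that satisfies the inequalities, we round its setup variables at a common threshold and then distribute its flow among the rounded vectors, one edge at a time. This writes the point explicitly as a convex combination of feasible solutions. The proof uses no extended formulation, linear programming duality or total unimodularity. It also covers paths with capacities on the edges.

**Keywords:** mixed-integer programming, fixed-charge transportation, convex hull, supermodularity.

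**MSC Classification:** 90C11, 90C27, 90C57, 90B06

## 1 Introduction

In the fixed-charge transportation problem on a path (FCTP), depots and clients alternate along the nodes $0,1,\dots,n$, and node $i$ can handle at most $a_i\ge 0$ units. Edge $i$ joins nodes $i-1$ and $i$. It carries an amount $x_i$, which may be positive only if the edge is opened ($y_i=1$). With unit profits $p_i$ and fixed costs $f_i$, the problem reads

$$\max\ \sum_{i=1}^n (p_ix_i-f_iy_i)$$

$$x_i+x_{i+1}\le a_i,\qquad i=1,\dots,n-1, \tag{1}$$

$$0\le x_i\le u_iy_i,\qquad i=1,\dots,n, \tag{2}$$

$$y\in\{0,1\}^n. \tag{3}$$

The edge capacities are any numbers with $0\le u_i\le\min(a_{i-1},a_i)$, so the constraints $x_1\le a_0$ and $x_n\le a_n$ of the end nodes follow from (2). We write $X$ for the set defined by (1)–(3).

Van Vyve [VV10, VV13] studied the case $u_i=\min(a_{i-1},a_i)$. He introduced the path-modular inequalities and proved that they are valid and that, with bounds on the variables, they describe $\operatorname{conv}(X)$ [VV10, Propositions 10 and 22]. The purpose of this paper is to prove both statements more simply.

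The proof of sufficiency in [VV10], which is the only one we know of, has several stages. It characterizes the extreme points, builds an integral extended formulation from them, and dualizes to obtain a projection cone. It then shows that the matrix of this cone is totally unimodular and analyses the rays through alternating cycles in a matching problem. Finally, it identifies the resulting inequalities by means of affinely independent tight points. Extended formulations are also the main tool for the related sets of Conforti et al. [CDSEW09, CWZ10], and for trees, where Angulo and Van Vyve [AVV17] obtain formulations of pseudo-polynomial size.

We replace these stages by a threshold rounding and one induction that removes the last edge of the path. The induction (Proposition 5) is our contribution. The other ingredients are known, and we reprove each in a few lines. The greedy flows of Section 2, their optimality and their ordering come from [VV10, Propositions 1 and 3], where they serve to prove validity. Our proof of supermodularity is the standard lattice argument of Topkis [Top78]; see also Granot and Veinott [GV85] on complements and substitutes in networks. The passage from supermodularity to linear inequalities, and the threshold rounding, go back to Edmonds [Edm70] and Lovász [Lov83]. Bertsimas, Teo and Vohra [BTV99] use such roundings to prove integrality of polyhedra.

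Two other papers help to locate the difficulty. Kılınç-Karzan, Küçükyavuz and Lee [KKL22] show that several submodular constraints can be convexified separately, provided that they satisfy an independence hypothesis. For FCTP, a compatibility of this kind is what has to be proved: certain polytopes defined by bounds on interval sums must have a Minkowski sum of the same form. This fails for such polytopes in general, as discussed by Early, Kühne and Monin [EKM25]. No result of the papers cited above is assumed in our proofs.

Section 2 gives two properties of greedy flows. Section 3 defines the path-modular inequalities and proves their validity. Section 4 gives the induction and derives the convex hull description (Theorem 6). We close with remarks on extensions.

**Notation.** We write $[k,l]=\{k,\dots,l\}$, $N=[1,n]$ and $x(S)=\sum_{i\in S}x_i$. The set of odd elements of $L\subseteq N$ is $O_L$, and $\triangle$ is the symmetric difference. As in [VV10], $\tilde y_i=y_i$ for $i$ even and $\tilde y_i=1-y_i$ for $i$ odd. Expectation is denoted by $\mathbb E$.

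## 2 Building blocks: greedy flows

A *capacity vector* is a vector $c\in\mathbb R^n$ with $0\le c\le u$. Its set of flows is

$$P(c)=\{x\in\mathbb R^n:\ 0\le x\le c,\ \ x_i+x_{i+1}\le a_i\ \text{ for } i\in[1,n-1]\}.$$

The greedy flow starting at node $j\in[0,n]$ loads the edges $j+1,j+2,\dots$ in turn, each as much as possible. Its values $\alpha_{i,j}=\alpha_{i,j}(c)$ are

$$\alpha_{j,j}=0,\qquad \alpha_{i,j}=\min(c_i,\ a_{i-1}-\alpha_{i-1,j})\quad\text{for } i\in[j+1,n]. \tag{4}$$

Since the capacity of an edge is at most that of either of its ends, we have for all $j<i$

$$0\le\alpha_{i,j}\le c_i=\alpha_{i,i-1},\qquad \alpha_{i-1,j}+\alpha_{i,j}\le a_{i-1}. \tag{5}$$

**Lemma 1** *If $x\in P(c)$ and $0\le j\le r\le n$, then $x([j+1,r])\le\sum_{i=j+1}^r\alpha_{i,j}(c)$.*

**Proof.** We use induction on $r$, the case $r=j$ being trivial. If $\alpha_{r,j}=c_r$, add $x_r\le\alpha_{r,j}$ to the inequality for $r-1$. Otherwise $r\ge j+2$ by (5), and (4) gives $x_{r-1}+x_r\le a_{r-1}=\alpha_{r-1,j}+\alpha_{r,j}$. Add this to the inequality for $r-2$. ■

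The greedy values on an edge are ordered in a way that does not depend on the capacity vector.

**Lemma 2** *Let $0\le j\le k\le i\le n$. Either $\alpha_{i,k}(c)\le\alpha_{i,j}(c)$ for every capacity vector $c$, or $\alpha_{i,k}(c)\ge\alpha_{i,j}(c)$ for every capacity vector $c$.*

**Proof.** For $i=k$ we have $\alpha_{k,k}=0\le\alpha_{k,j}$. Each further step of (4) applies the same nonincreasing map to both sides, and so reverses the inequality. ■

**Example 1** *Take the first three edges of the running example of [VV10], so that $a=(5,8,6,5)$ and $u=(5,6,5)$. Consider the capacity vectors $(5,6,0)$ and $(5,6,5)$, and record the two values of each quantity as a pair. On the last edge,*

$$\alpha_{3,3}=\alpha_{3,1}=(0,0)\ \le\ \alpha_{3,0}=(0,3)\ \le\ \alpha_{3,2}=(0,5).$$

## 3 Path-modular inequalities

For $S\subseteq N$, let

$$\phi(S)=\max\{x(N):\ x\in P(u),\ x_i=0\text{ for } i\notin S\}$$

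be the largest total flow when only the edges of $S$ are open. For an interval $L\subseteq N$, put

$$\psi_L(A)=\phi(O_L\triangle A),\qquad A\subseteq L.$$

Let $(j_1,\dots,j_m)$ be an ordering of $L$, and let $A_k=\{j_1,\dots,j_k\}$, with $A_0=\emptyset$. The associated *path-modular inequality* is

$$x(L)\ \le\ \psi_L(\emptyset)+\sum_{k=1}^m\big(\psi_L(A_k)-\psi_L(A_{k-1})\big)\,\tilde y_{j_k}. \tag{6}$$

This is inequality (22) of [VV10], which is written there with the increments $\rho_i(S)=\phi(S\cup\{i\})-\phi(S)$. Indeed, the constant in (6) is $\phi(O_L)$. The term of $i=j_k$ is $\rho_i(O_L\triangle A_{k-1})\,y_i$ if $i$ is even, and $-\rho_i(O_L\triangle A_k)(1-y_i)$ if $i$ is odd.

**Example 1 [Continued]** *For $L=[1,3]$ and the ordering $(2,3,1)$, the sets $O_L\triangle A_k$ are $\{1,3\}$, $\{1,2,3\}$, $\{1,2\}$ and $\{2\}$. Their values under $\phi$ are $10$, $11$, $8$ and $6$, which gives*

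$$x_1+x_2+x_3\le 10+y_2-3(1-y_3)-2(1-y_1).$$

**Lemma 3** *For all $A,B\subseteq L$, we have $\psi_L(A)+\psi_L(B)\le\psi_L(A\cup B)+\psi_L(A\cap B)$.*

**Proof.** Let the flows $x$ and $x'$ attain $\psi_L(A)$ and $\psi_L(B)$. Put $v_i=\max(x_i,x'_i)$ for $i$ even and $v_i=\min(x_i,x'_i)$ for $i$ odd. Define $w$ in the same way with max and min exchanged.

Of two consecutive entries of $v$, one is a maximum and the other a minimum. Their sum is therefore at most the corresponding sum in whichever of $x,x'$ supplies the maximum. Hence $v\in P(u)$, and likewise $w\in P(u)$.

Both $v$ and $w$ vanish outside $L$. If $v_i>0$, then $i\in A\cup B$ when $i$ is even, and $i\notin A\cup B$ when $i$ is odd. Thus $v$ vanishes outside $O_L\triangle(A\cup B)$. In the same way, $w$ vanishes outside $O_L\triangle(A\cap B)$. The lemma follows from $x+x'=v+w$. ■

**Proposition 4** *Every point of $X$ satisfies every inequality (6).*

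**Proof.** Let $(x,y)\in X$ and $A=\{i\in L:\tilde y_i=1\}$. The open edges of $L$ form the set $O_L\triangle A$, so

$$\begin{aligned}
x(L)\le\psi_L(A)&=\psi_L(\emptyset)+\sum_{k:\,j_k\in A}\big(\psi_L(A\cap A_k)-\psi_L(A\cap A_{k-1})\big)\\
&\le\psi_L(\emptyset)+\sum_{k:\,j_k\in A}\big(\psi_L(A_k)-\psi_L(A_{k-1})\big).
\end{aligned}$$

The last step applies Lemma 3 to $A\cap A_k$ and $A_{k-1}$. When $j_k\in A$, these sets have union $A_k$ and intersection $A\cap A_{k-1}$. The final expression is the right-hand side of (6). ■

## 4 Decomposition and convex hull

We first show that a nonnegative vector satisfying the bounds of Lemma 1 on average is an average of flows. Random variables here live on a finite probability space, so an expectation is just a convex combination. Relations between random variables are meant to hold at every outcome.

**Proposition 5** *Let $c$ be a random capacity vector, and let $x\in\mathbb R^n_+$ satisfy*

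$$x([j+1,r])\ \le\ \mathbb E\sum_{i=j+1}^r\alpha_{i,j}(c)\qquad\text{for all } 0\le j<r\le n. \tag{7}$$

*Then there is a random vector $\xi\in P(c)$, on the same probability space, with $\mathbb E\,\xi=x$.*

**Proof.** We use induction on $n$, and begin by choosing the flow on the last edge. By Lemma 2 and (5), the random variables $\alpha_{n,0},\dots,\alpha_{n,n}$ can be listed as a chain

$$0=\beta_0\le\beta_1\le\dots\le\beta_n=c_n.$$

Taking $j=n-1$ and $r=n$ in (7) gives $0\le x_n\le\mathbb E\,c_n$. Hence $\mathbb E\,\beta_{k-1}\le x_n\le\mathbb E\,\beta_k$ for some $k$. Put $\xi_n=(1-\theta)\beta_{k-1}+\theta\beta_k$, with the constant $0\le\theta\le1$ chosen so that $\mathbb E\,\xi_n=x_n$. Then $0\le\xi_n\le c_n$, and for each $j$,

$$\text{either }\ \xi_n\le\alpha_{n,j}\text{ at every outcome,}\quad\text{or }\ \xi_n\ge\alpha_{n,j}\text{ at every outcome.} \tag{8}$$

If $n=1$ we are done. Otherwise, delete edge $n$ and give the remaining edges the capacities

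$$c'_i=c_i\quad(i\le n-2),\qquad c'_{n-1}=\min(c_{n-1},\ a_{n-1}-\xi_n).$$

These are nonnegative because $\xi_n\le c_n\le a_{n-1}$. We claim that $(x_1,\dots,x_{n-1})$ satisfies (7) for $c'$.

Write $\alpha'$ for the greedy values of $c'$. By (4), they agree with those of $c$ on the edges $1,\dots,n-2$, while

$$\alpha'_{n-1,j}=\min(\alpha_{n-1,j},\ a_{n-1}-\xi_n)\qquad\text{for } j\le n-2.$$

So only the inequalities with $r=n-1$ need to be checked. Fix $j\le n-2$, recall from (5) that $\alpha_{n-1,j}+\alpha_{n,j}\le a_{n-1}$, and consider the two cases of (8).

(i) If $\xi_n\le\alpha_{n,j}$, then $a_{n-1}-\xi_n\ge\alpha_{n-1,j}$. Hence $\alpha'_{n-1,j}=\alpha_{n-1,j}$, and the inequality for $[j+1,n-1]$ is unchanged.

(ii) If $\xi_n\ge\alpha_{n,j}$, then

$$\alpha'_{n-1,j}+\xi_n=\min(\alpha_{n-1,j}+\xi_n,\ a_{n-1})\ \ge\ \alpha_{n-1,j}+\alpha_{n,j}.$$

Inequality (7) for the longer interval $[j+1,n]$ therefore gives

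$$x([j+1,n])\ \le\ \mathbb E\sum_{i=j+1}^{n-1}\alpha'_{i,j}+\mathbb E\,\xi_n.$$

Subtracting $x_n=\mathbb E\,\xi_n$ yields the required inequality.

This proves the claim. By induction there is a random vector $(\xi_1,\dots,\xi_{n-1})\in P(c')$ with expectation $(x_1,\dots,x_{n-1})$. The definition of $c'_{n-1}$ ensures that $\xi_{n-1}\le c_{n-1}$ and $\xi_{n-1}+\xi_n\le a_{n-1}$. Thus $(\xi_1,\dots,\xi_n)\in P(c)$. ■

The main result follows by rounding the setup variables.

**Theorem 6** *Let $a\in\mathbb R^{n+1}_+$ and $0\le u_i\le\min(a_{i-1},a_i)$ for $i\in N$. Then $\operatorname{conv}(X)$ is the set of points satisfying the path-modular inequalities (6) and the bounds $x_i\ge0$ and $0\le y_i\le1$ for $i\in N$. The bound $y_i\ge0$ can be omitted whenever $u_i>0$.*

**Proof.** One inclusion follows from Proposition 4. For the other, let $(x,y)$ satisfy the inequalities and the bounds. Draw a real number $t$ uniformly with $0<t\le1$, and put

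$$T=\{i\in N:\tilde y_i\ge t\},\qquad Y=O_N\triangle T.$$

We take the finitely many values of $T$ as our outcomes. Let $\eta$ be the incidence vector of $Y$, and let $c_i=u_i\eta_i$. Since $i\in T$ with probability $\tilde y_i$, we have $\mathbb E\,\eta=y$.

Consider an interval $L=[j+1,r]$, ordered so that $\tilde y_{j_1}\ge\dots\ge\tilde y_{j_m}$. Then $T\cap L$ is always one of the sets $A_0,\dots,A_m$, and telescoping gives

$$\phi(Y\cap L)=\psi_L(T\cap L)=\psi_L(\emptyset)+\sum_{k:\,j_k\in T}\big(\psi_L(A_k)-\psi_L(A_{k-1})\big).$$

The expectation of the last expression is the right-hand side of (6). Therefore

$$x(L)\ \le\ \mathbb E\,\phi(Y\cap L)\ \le\ \mathbb E\sum_{i=j+1}^r\alpha_{i,j}(c).$$

The second inequality is Lemma 1, since a flow attaining $\phi(Y\cap L)$ lies in $P(c)$ and vanishes outside $L$.

Proposition 5 now provides $\xi\in P(c)$ with $\mathbb E\,\xi=x$. The point $(\xi,\eta)$ belongs to $X$ at every outcome and has expectation $(x,y)$. Hence $(x,y)\in\operatorname{conv}(X)$.

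Finally, (6) for $L=\{i\}$ reads $x_i\le u_iy_i$. Together with $x_i\ge0$, it implies $y_i\ge0$ when $u_i>0$. ■

For $u_i=\min(a_{i-1},a_i)$ this is Van Vyve's theorem. His statement omits the bounds $y_i\ge 0$, and so tacitly takes the capacities to be positive. If $u_i=0$, then $y_i$ has coefficient zero in every inequality (6), and its lower bound is needed.

**Example 1 [Continued]** *Let $x=(4,\tfrac72,2)$ and $y=(1,1,\tfrac12)$. Rounding gives $\eta=(1,1,0)$ or $\eta=(1,1,1)$, each with probability $\tfrac12$. These yield the two capacity vectors of Section 2.*

*The point of the chain on edge 3 with mean $2$ is $\xi_3=(0,4)$. It leaves capacity $(6,2)$ on edge 2, where the chain becomes $(0,0)\le(3,2)\le(6,2)$. The point with mean $\tfrac72$ is $\xi_2=(5,2)$. This leaves capacity $(3,5)$ on edge 1, and $\xi_1=(3,5)$. Thus*

$$(x,y)=\tfrac12\big((3,5,0),(1,1,0)\big)+\tfrac12\big((5,2,4),(1,1,1)\big).$$

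*Following the chain matters. Splitting $x_2$ in proportion to the capacities $(6,2)$ would leave capacity $(\tfrac{11}4,5)$ on edge 1, whose mean is less than $x_1$.*

## 5 Conclusion

The convex hull description of FCTP rests on the fact that the greedy values on an edge are ordered in the same way whichever edges are open. Choosing the flow on the last edge along this order preserves all the interval inequalities on the rest of the path.

The concluding section of [VV10] asks about capacities on the edges and about cycles. Theorem 6 covers edge capacities on a path. Section 3 uses only that each node constraint involves one odd and one even edge, so the analogous inequalities are valid on even cycles as well. The induction of Section 4 needs an end edge, and we make no claim about the convex hull for cycles.
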